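# Sharp Rates for Optimal Lifts, Manifold Stability and Mean Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a Lie group act properly and isometrically on a complete Riemannian manifold of nonnegative curvature, as it does for the landmark based shape spaces. Fréchet means on the quotient are known to avoid the singular part unless the data lie there, and optimal lifts through sample means are known to converge. We ask how far the mean stays from the singular part and how fast the lifts converge. Both questions have linear answers, valid for every distribution with a second moment. At a Fréchet mean, optimal lifts are Lipschitz in $L^1$ with respect to their reference point, with a sharp constant depending only on the dimension. The distance of the mean from the singular part is at least a fixed multiple of the expected distance of the data from it. We characterize the best multiple for every quotient and evaluate it for shape, reflection shape and reverse labeling reflection shape. For local means these spaces behave differently. On Kendall's shape spaces a linear bound persists, with sharp constant the inverse square root of the codimension of the singular part. For the other two it fails unless the singular part has pure codimension one.

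## 1 Introduction

Shape data live on a quotient $Q=M/G$ of a Riemannian manifold by an isometric group action. They are usually analyzed after registration to a representative of their mean (Gower 1975; Dryden and Mardia 2016), that is, after an *optimal lift* from $Q$ to $M$. Two results support this practice. By *manifold stability* (Huckemann 2012; Tran Van et al. 2025, Theorem 3.1), a Fréchet mean is nonsingular whenever the data are nonsingular with positive probability. By the *strong law for optimal lifts* (Tran Van et al. 2025, Theorem 5.1), lifts through sample means converge in $L^1$ if the data have a density and a unique mean.

Both results are qualitative. They allow the mean of very regular shapes to lie arbitrarily close to a singularity, where curvature may be unbounded. They also allow the lifts to converge much more slowly than the means, since optimal lifts jump at cut loci. In this contribution we ask whether either can happen.

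Let $M$ have dimension $N$ and nonnegative curvature. Let $W$ be a random variable on $Q$ with Fréchet mean $\nu$, represented by $\mu\in M$, and let $c_j\geq\sqrt{2/(\pi j)}$ be the mean absolute value of a coordinate on the unit sphere of $\mathbb R^j$. For all $p\in M$ and all optimal lifts we show that
$$\mathbb E\,d\big(\ell_p(W),\ell_\mu(W)\big)\leq\frac{2}{c_N}\,d(p,\mu)$$
(Theorem 3.1). So the strong law needs no density, and the lifts converge at least as fast as the means (Corollary 3.3). For the singular part $Q^0$ we show that
$$d_Q(\nu,Q^0)\geq\kappa\;\mathbb E\,d_Q(W,Q^0),\qquad \kappa\geq c_{\dim Q},$$
and we express the best $\kappa$ through the isotropy groups (Theorem 4.2). It is $2/3$ for the shapes of tetrahedra, and $4/(3\pi)$ for the space $\mathcal{RR}\Sigma_2^5$ in which Tran Van et al. (2025) model microtubules (Theorem 5.1). Since descent algorithms may end in local means, we treat these as well (Theorems 6.1 and 6.2). Negative curvature costs an explicit factor (Theorem 7.1).

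The closest quantitative result that we know of concerns codimension one. The distance from the boundary of a nonnegatively curved Alexandrov space is concave by a theorem of Perelman (see Petrunin 2007), so Jensen's inequality (Paris 2020) gives $\kappa=1$ if $Q^0$ is the boundary. The eigenvalue bound for Bures–Wasserstein barycenters of Altschuler et al. (2021) is of this kind. In higher codimension, the usual case for shapes, concavity fails. In noise models, Miolane et al. (2017) and Devilliers et al. (2017) quantify the bias of means on quotients. The cut locus of a mean has probability zero (Le and Barden 2014; Lytchak and Huckemann 2025), and conditions on the mass near cut loci enter limit theorems (Hotz et al. 2024; Nakabayashi 2026). Pointwise perturbation bounds for Procrustes registration (Söderkvist 1993) degenerate there.

The next section collects the notation and the standard facts that we use.

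## 2 Setup

We follow the notation of Tran Van et al. (2025). For group actions see Alexandrino and Bettiol (2015).

1. $M$ is a complete connected Riemannian manifold of dimension $N$ with distance $d$, on which a Lie group $G$ acts properly and isometrically. We write $\pi:M\to Q=M/G$ for the projection, $d_Q$ for the quotient distance and $I_p$ for the compact isotropy group of $p$. Some $I_p$ is assumed to be trivial. The *singular part* $Q^0$ consists of the orbits with nontrivial isotropy.

2. Points $p,p'$ are in *optimal position* if $d(p,p')=d_Q(\pi(p),\pi(p'))$. An *optimal lift* through $p$ is a measurable $\ell_p:Q\to M$ with $\pi\circ\ell_p=\mathrm{id}$ whose values are in optimal position to $p$. These lifts, and the other measurable choices below, exist by measurable selection (Bogachev 2007, Section 6.9).

3. A vector $v\in T_pM$ is *minimal* if $d(p,\exp_pv)=\|v\|$. We let $\log_p$ be a measurable right inverse of $\exp_p$ with minimal values. **Except in Section 7, $M$ has nonnegative sectional curvature.** Toponogov's theorem (Cheeger and Ebin 1975, Theorem 2.2) then states that
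$$d(\exp_pu,\exp_pv)\leq\|u-v\|\qquad\text{for minimal }v\text{ and arbitrary }u\in T_pM.\tag{2.1}$$

4. For $o\in M$, the group $K=I_o$ acts orthogonally on the *horizontal space* $H_o\subseteq T_oM$, the orthogonal complement of the orbit. If $p$ is in optimal position to $o$, then $\log_op\in H_o$. We split $H_o=H_o^\top\oplus H_o^\perp$ into the $K$-fixed vectors and their orthogonal complement, and write $v=v^\top+v^\perp$. If $\pi(o)\in Q^0$, then $H_o^\perp\neq0$. On $H_o^\perp$ set
$$\langle\!\langle v,u\rangle\!\rangle:=\max_{h\in K}\langle hv,u\rangle .$$
This is nonnegative because the Haar average of $hv$ vanishes.

5. By the slice theorem, $[g,v]\mapsto g.\exp_ov$ identifies $G\times_KB$ equivariantly with a tube around the orbit of $o$, for a small ball $B\subset H_o$. In particular, $\pi\circ\exp_o$ is open on $B$, and the isotropy group of $\exp_ov$ is the stabilizer of $v$ in $K$. The tangent cone of $Q$ at $\pi(o)$ is $H_o/K$ (e.g. Grove 2002): uniformly for $v,x$ in bounded subsets of $H_o$,
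$$\varepsilon^{-1}d_Q\big(\pi(\exp_o\varepsilon v),\pi(\exp_o\varepsilon x)\big)\to\min_{h\in K}\|hv-x\|\qquad(\varepsilon\downarrow0).\tag{2.2}$$

6. $W$ is a random variable on $Q$ with finite *Fréchet function* $F(q)=\mathbb E\,d_Q(q,W)^2$. For $0<r\leq\infty$ we call $\nu$ an *$r$-mean* if it minimizes $F$ on the open ball of radius $r$ about $\nu$. A *Fréchet mean* is an $\infty$-mean, and a *local mean* is an $r$-mean for some $r$. Uniqueness is not assumed. Sample and bootstrap means are Fréchet means of empirical distributions, so all results apply to them.

7. For $U$ uniform on the unit sphere of $\mathbb R^j$ we have $\mathbb E|\langle U,v\rangle|=c_j\|v\|$, where
$$c_j=\frac{\Gamma(j/2)}{\sqrt\pi\,\Gamma((j+1)/2)}\geq\sqrt{\frac{2}{\pi j}} .$$
The sequence $c_j=1,\frac2\pi,\frac12,\frac4{3\pi},\dots$ decreases. The projection of $U$ to $\mathbb R^s$, $s\leq j$, has expected length $c_j/c_s$.

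## 3 A Lipschitz Law for Optimal Lifts

The main result of this section bounds the effect of moving the reference point away from a mean.

**Theorem 3.1 (Lipschitz Law).** *Let $\nu$ be an $r$-mean of $W$, let $\mu\in\pi^{-1}(\nu)$, and let $d(p,\mu)<r/2$. Then arbitrary optimal lifts through $p$ and $\mu$ satisfy*
$$\mathbb E\,d\big(\ell_p(W),\ell_\mu(W)\big)\leq\frac2{c_N}\,d(p,\mu)\leq\sqrt{2\pi N}\,d(p,\mu).$$
*For a Fréchet mean this holds for all $p\in M$. In every dimension $N$ the constant $2/c_N$ is attained.*

For the proof, put $Y=\ell_\mu(W)$ and $\delta=d(p,\mu)$. Call a random vector $V\in T_pM$ *admissible* if it is minimal, $\pi(\exp_pV)=W$, and $\|V\|\leq d(p,Y)$. Parts (i) and (ii) of the following lemma are familiar (cf. Ohta 2012). Part (iii) is our main tool.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1 the following hold:*

*(i) $\mathbb E\log_\mu Y=0$,*

*(ii) $\mathbb E\,d(p',Y)^2\leq F(\nu)+d(p',\mu)^2$ for all $p'\in M$,*

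*(iii) $\|\mathbb EV\|\leq\delta$ for every admissible $V\in T_pM$.*

*Proof.* For admissible $V$ and $\|u\|<r-\delta$, the minimizing property of $\nu$ and (2.1) give
$$F(\nu)\leq F\big(\pi(\exp_pu)\big)\leq\mathbb E\|V-u\|^2\leq\mathbb E\,d(p,Y)^2-2\langle u,\mathbb EV\rangle+\|u\|^2.\tag{3.1}$$
If $p=\mu$, then $\mathbb E\,d(p,Y)^2=F(\nu)$, and letting $u\to0$ shows $\mathbb EV=0$. This proves (i), and (iii) for $\delta=0$. By (2.1) and (i),
$$\mathbb E\,d(p',Y)^2\leq\mathbb E\|\log_\mu Y-\log_\mu p'\|^2=F(\nu)+d(p',\mu)^2,$$
which is (ii). Inserting (ii) into (3.1) yields $\langle u,\mathbb EV\rangle\leq\delta^2$ whenever $\|u\|=\delta$. This is (iii) for $\delta>0$. ∎

We now switch between two lifts on an event. This device is taken from Tran Van et al. (2025, Lemma 3.7 (iv)), who use it for $p=\mu$. The subsequent averaging over directions is classical (cf. Gordon 1969).

*Proof of Theorem 3.1.* Both $V=\log_pY$ and $V'=\log_p\ell_p(W)$ are admissible. Hence so is $V_A=1_AV'+1_{A^c}V$ for every event $A$. For a unit vector $u$ and $A=\{\langle u,V'-V\rangle>0\}$, Lemma 3.2 (iii) gives
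$$\mathbb E|\langle u,V'-V\rangle|=\langle u,\mathbb EV_A-\mathbb EV_{A^c}\rangle\leq2\delta .$$
Averaging over $u$ gives $c_N\,\mathbb E\|V'-V\|\leq2\delta$. Since $d(\ell_p(W),Y)\leq\|V'-V\|$ by (2.1), the inequality follows.

For equality, let $G=\{\pm1\}$ act on $\mathbb R^N$, and let $W=\pi(X)$ with $X$ uniform on the unit sphere. Then $F(\pi(x))=1+\|x\|^2-2c_N\|x\|$, so $\|\mu\|=c_N$. Through $p=0$ the lift $-\ell_\mu$ is optimal, and it has distance $2$ from $\ell_\mu$ on the data. ∎

**Corollary 3.3 (Rate in the Strong Law).** *Let $\nu$ be a Fréchet mean of $W$ and $\nu_n$ a sample Fréchet mean of $W_1,\dots,W_n$, with representatives $\mu,\mu_n$ in optimal position. Then both*
$$\int_Qd\big(\ell_{\mu_n}(q),\ell_\mu(q)\big)\,d\mathbb P^W(q)\qquad\text{and}\qquad\frac1n\sum_{i=1}^nd\big(\ell_{\mu_n}(W_i),\ell_\mu(W_i)\big)$$
*are at most $2c_N^{-1}d_Q(\nu_n,\nu)$.*

*Proof.* Apply Theorem 3.1 to $\mathbb P^W$ with $p=\mu_n$, and to the empirical distribution with $p=\mu$. ∎

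For an i.i.d. sample and unique $\nu$ we have $\nu_n\to\nu$ a.s. (Bhattacharya and Patrangenaru 2003). The lifts thus converge without any density assumption, and they inherit every rate known for the means. The second bound holds for an arbitrary point $\nu$. Taking the pooled mean of two samples, it bounds the difference between the individual and the pooled lifting in the tests of Tran Van et al. (2025).

**Remark 3.4.** No $L^s$ norm with $s>1$ can replace the $L^1$ norm. In the example above, move mass $1-\varepsilon$ to the origin. Then $\|\mu\|=\varepsilon c_N$, while the two lifts have $L^s$ distance $2\varepsilon^{1/s}$.

Nor can $\mu$ be replaced by an arbitrary point. For $N=2$ and $X$ on the unit circle, the lifts through two unit vectors at angle $t$ differ by $2$ on two arcs of length $t$. The probability of these arcs may tend to zero arbitrarily slowly.

## 4 Quantitative Manifold Stability

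We treat $Q^0$ together with its deeper layers, such as the configurations of rank at most $r$.

**Definition 4.1.** A nonempty closed set $S\subseteq Q^0$ is a *symmetry locus* if $\pi(o)\in S$ and $I_p\supseteq I_o$ imply $\pi(p)\in S$. A point $o\in\pi^{-1}(S)$ is *generic* if, for sufficiently short $v\in H_o$, we have $\pi(\exp_ov)\in S$ only when $v^\perp=0$. Set
$$\kappa(o):=\min_X\ \max_{u\in H_o^\perp,\ \|u\|=1}\mathbb E\langle\!\langle X,u\rangle\!\rangle,\qquad\kappa(S):=\inf_{o\text{ generic}}\kappa(o),$$
where $X$ ranges over the random unit vectors in $H_o^\perp$.

The minimum exists by weak compactness. It is a rendezvous value in the sense of Gross (1964), for the kernel that Cahill et al. (2025) call the max filter.

**Theorem 4.2 (Quantitative Manifold Stability).** *Let $S$ be a symmetry locus, for instance $S=Q^0\neq\emptyset$. Every Fréchet mean $\nu$ of every $W$ satisfies*
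$$d_Q(\nu,S)\geq\kappa(S)\,\mathbb E\,d_Q(W,S).$$
*For each $Q$ and $S$, no larger constant has this property. Moreover, $\kappa(S)\geq c_j$, where $j\leq\dim Q$ is the largest codimension $\dim(H_o^\perp/I_o)$ of $S$ at a generic point.*

The three assertions rest on the following three lemmas.

**Lemma 4.3.** *If $\nu$ is a Fréchet mean and $\pi(o)\in S$, then $\kappa(o)\,\mathbb E\,d_Q(W,S)\leq d_Q(\nu,\pi(o))$.*

*Proof.* Choose $\mu\in\pi^{-1}(\nu)$ in optimal position to $o$, and let $V=\log_o\ell_o(W)\in H_o$. The point $\exp_oV^\top$ is fixed by $I_o$, so it projects into $S$. By (2.1),
$$d_Q(W,S)\leq d(\exp_oV,\exp_oV^\top)\leq\|V^\perp\|.\tag{4.1}$$
Given a unit vector $u\in H_o^\perp$, select a random $h\in I_o$ maximizing $\langle hV^\perp,u\rangle$. Since $\exp_o(hV)=h.\exp_oV$, the vector $hV$ is admissible at $p=o$. Lemma 3.2 (iii) gives
$$\mathbb E\langle\!\langle V^\perp,u\rangle\!\rangle=\langle\mathbb E[hV],u\rangle\leq d_Q(\nu,\pi(o)).$$
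We may assume $\mathbb E\|V^\perp\|>0$. Let $X$ have the law of $V^\perp/\|V^\perp\|$ under the probability measure with density $\|V^\perp\|/\mathbb E\|V^\perp\|$. The left hand side then equals $\mathbb E\|V^\perp\|\cdot\mathbb E\langle\!\langle X,u\rangle\!\rangle$. Maximize over $u$ and use (4.1). ∎

**Lemma 4.4.** *Let $\pi(o)\in Q^0$ and $j=\dim(H_o^\perp/I_o)$.*

*(i) If a random unit vector $U\in H_o^\perp$ satisfies $\mathbb E\langle\!\langle v,U\rangle\!\rangle\geq c$ for all unit $v\in H_o^\perp$, then $\kappa(o)\geq c$.*

*(ii) $\kappa(o)\geq c_j$, with equality if $I_o$ acts on $H_o^\perp$ as $\{\pm1\}$.*

*Proof.* (i): Bound the maximum over $u$ from below by the average over $U$, and use Fubini's theorem.

(ii): Let $\Sigma$ be the quotient of the unit sphere of $H_o^\perp$ by $I_o$. If $j=1$, it is a point and $\kappa(o)=1$. Otherwise it is a compact Alexandrov space of dimension $j-1$ and curvature at least $1$. Since $\langle\!\langle v,u\rangle\!\rangle=\cos d_\Sigma(v,u)$ is nonnegative, its diameter is at most $\pi/2$.

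By the Bishop–Gromov inequality (Burago et al. 2001, Theorem 10.6.6), the volume of the $t$-ball about $v$, divided by that of a $t$-ball in $\mathbb S^{j-1}$, is nonincreasing in $t$. So for $U$ distributed by normalized volume on $\Sigma$, the distance $d_\Sigma(v,U)$ is stochastically at most the distance of a uniform point of a hemisphere from its pole. The cosine of the latter has mean $c_j$, and (i) applies. For $\{\pm1\}$, a uniform $X$ gives the reverse inequality. ∎

**Lemma 4.5.** *Let $o$ be generic for $S$ and let $X\in H_o^\perp$ be a bounded random vector. Put $W_\varepsilon=\pi(\exp_o\varepsilon X)$ and*
$$\Phi(x)=\|x\|^2-2\,\mathbb E\langle\!\langle X,x^\perp\rangle\!\rangle,\qquad x\in H_o.$$
*As $\varepsilon\downarrow0$ the following hold:*

*(i) $\varepsilon^{-1}\mathbb E\,d_Q(W_\varepsilon,S)\to\mathbb E\|X\|$.*

*(ii) Fréchet means $\nu_\varepsilon$ of $W_\varepsilon$ satisfy $\limsup\varepsilon^{-1}d_Q(\nu_\varepsilon,S)\leq\max_{\|u\|=1}\mathbb E\langle\!\langle X,u\rangle\!\rangle$.*

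*(iii) If $\Phi(x)>\Phi(x_0)$ for all $x\notin I_ox_0$ near $x_0$, then there are local means $\nu_\varepsilon$ of $W_\varepsilon$ with $\limsup\varepsilon^{-1}d_Q(\nu_\varepsilon,S)\leq\|x_0\|$.*

*Proof.* Let $\|X\|\leq\beta$. The points of $S$ nearest to $W_\varepsilon$ and the Fréchet means of $W_\varepsilon$ lie within $2\beta\varepsilon$ of $\pi(o)$. So they have the form $\pi(\exp_o\varepsilon x)$ with $x\in H_o$ and $\|x\|\leq2\beta$. By genericity, such a point lies in $S$ exactly if $x\in H_o^\top$. Hence (2.2) gives (i).

Again by (2.2), the Fréchet functions $F_\varepsilon$ of $W_\varepsilon$ satisfy
$$\varepsilon^{-2}F_\varepsilon\big(\pi(\exp_o\varepsilon x)\big)\to\mathbb E\|X\|^2+\Phi(x),$$
uniformly on bounded sets. Thus the rescaled Fréchet means accumulate only at minimizers of $\Phi$. These have norm $\max_u\mathbb E\langle\!\langle X,u\rangle\!\rangle$, which gives (ii).

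For (iii), minimize the left hand side over a small compact invariant neighborhood of $I_ox_0$. The minimizers approach $I_ox_0$, so they are eventually interior. Since $\pi\circ\exp_o$ is open near $0$, they yield local means. ∎

*Proof of Theorem 4.2.* Generic points project to a dense subset of $S$. Indeed, in a nonempty relatively open subset of $S$, choose an orbit whose isotropy group has the least dimension and, subject to this, the fewest components. By the slice theorem its points are generic.

Applying Lemma 4.3 to generic points $o$ with $d_Q(\nu,\pi(o))\to d_Q(\nu,S)$ proves the inequality. Lemma 4.4 gives $\kappa(S)\geq c_j$. Finally, for generic $o$ and $X$ attaining $\kappa(o)$, Lemma 4.5 (i) and (ii) rule out every constant larger than $\kappa(o)$. ∎

## 5 Shape, Reflection Shape and Reverse Labeling Reflection Shape

Let $2\leq m<k$, and let $M$ be the unit sphere in $\mathbb R^{m\times(k-1)}$ of Helmertized configurations of $k$ landmarks in $\mathbb R^m$. Left multiplication by $SO(m)$ and by $O(m)$ gives Kendall's shape space $\Sigma_m^k$ and the reflection shape space $\mathcal R\Sigma_m^k$, respectively.

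Reversing the order of the landmarks acts by right multiplication with an orthogonal involution $L$ of $\mathbb R^{k-1}$. Its eigenvalues $+1$ and $-1$ have multiplicities
$$a=\lfloor(k-1)/2\rfloor,\qquad b=\lfloor k/2\rfloor .$$
The quotient by $O(m)\times\{1,L\}$ is the reverse labeling reflection shape space $\mathcal{RR}\Sigma_m^k$ of Tran Van et al. (2025).

**Theorem 5.1.** *The best constants in Theorem 4.2 are as follows.*

*(i) For $\Sigma_m^k$ with $m\geq3$, we have $\kappa(Q^0)=\frac\pi2\,c_{2(k-m+1)}$.*

*(ii) For $\mathcal R\Sigma_m^k$, we have $\kappa(Q^0)=c_{k-m}$. More generally, for the locus $S_r$ of configurations of rank at most $r$, where $1\leq r<m$,*
$$\kappa(S_r)=\frac{c_{k-1-r}}{\sqrt{m-r}\;c_{m-r}} .$$

*(iii) For $\mathcal{RR}\Sigma_m^k$, we have $\kappa(Q^0)=c_j$ with $j=b\min\{a,m\}$.*

*Proof.* In (i) and (ii), a point $o$ of rank $r$ may be assumed to be diagonal, with its nonzero entries in the upper left $r\times r$ block. A tangent vector $v$ is horizontal exactly if $vo^T$ is symmetric, which forces its lower left block to vanish. Hence $H_o^\perp$ is the lower right block $\mathbb R^{s\times l}$, where $s=m-r$ and $l=k-1-r$. The isotropy group $SO(s)$, $s\geq 2$, or $O(s)$ acts on it from the left.

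(i): Here $Q^0$ consists of the shapes of rank at most $m-2$, and generic points have rank exactly $m-2$. Then $H_o^\perp=\mathbb C^l$ with $l=k-m+1$, and $\langle\!\langle v,u\rangle\!\rangle=|\langle v,u\rangle_{\mathbb C}|$. If either unit vector is uniformly distributed, this has mean $c_{2l}/c_2$. Definition 4.1 and Lemma 4.4 (i) give the two inequalities.

(ii): Here $Q^0=S_{m-1}$, and the generic points of $S_r$ have rank $r$. The kernel
$$\langle\!\langle v,u\rangle\!\rangle=\operatorname{tr}\sqrt{uv^Tvu^T}$$
is concave in $v^Tv$. Let $U$ be $s^{-1/2}$ times the first $s$ rows of a Haar distributed element of $O(l)$. For unit $v$, write $v^Tv=\sum_i\lambda_iz_iz_i^T$ as a convex combination with unit vectors $z_i$. Then
$$\mathbb E\langle\!\langle v,U\rangle\!\rangle\geq\sum_i\lambda_i\,\mathbb E\|Uz_i\|=\frac{c_l}{\sqrt s\,c_s},$$
which bounds $\kappa(o)$ from below by Lemma 4.4 (i).

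Conversely, let $X=e_1Z^T$ with $Z$ uniform on $\mathbb S^{l-1}$. If the unit matrix $u\in\mathbb R^{s\times l}$ has squared singular values $t_1,\dots,t_s$, then $\mathbb E\langle\!\langle X,u\rangle\!\rangle=\mathbb E(\sum_it_iZ_i^2)^{1/2}$. This is concave and symmetric in the $t_i$, which sum to one. It is therefore largest for $t_i=1/s$, where it equals the lower bound.

(iii): Let $o$ have rank $r$. If $RoL=o$ for some $R\in O(m)$, then $R$ preserves the column space of $o$ and squares to the identity there. Hence $I_o$ is isomorphic to $O(m-r)$ or to $O(m-r)\times\mathbb Z_2$.

A singular point $o$ is generic exactly if $I_o$ acts freely on the unit sphere of $H_o^\perp$. Then every involution acts as $-1$, so $I_o$ contains only one. Thus the generic points are those with $|I_o|=2$, and for them $\kappa(o)=c_{\dim H_o^\perp}$. There are two cases.

If $r=m-1$, then $\dim H_o^\perp=k-m$ as in (ii).

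If $r=m$, then $I_o$ is generated by a pair $(R,L)$, where $R$ has eigenvalues $\pm1$ with multiplicities $i_\pm$, $i_++i_-=m$. In eigenbases of $R$ and $L$, the matrix $o$ is block diagonal with blocks of sizes $i_+\times a$ and $i_-\times b$. So exactly the pairs with $i_+\leq a$ and $i_-\leq b$ occur. The $(-1)$-eigenspace of $y\mapsto RyL$ has dimension $i_+b+i_-a$. On the tangent space $\{\eta o:\eta^T=-\eta\}$ of the orbit this map is $\eta\mapsto R\eta R$, whose $(-1)$-eigenspace has dimension $i_+i_-$. Therefore
$$\dim H_o^\perp=i_+b+i_-a-i_+i_-=ab-(a-i_+)(b-i_-).$$
This is at most $ab$, and at most $mb$ because $a\leq b$. It equals $j=b\min\{a,m\}$ for $i_+=\min\{a,m\}$.

Finally, $k-m=a+b+1-m$ is at most $2b\leq j$ if $m\leq a$, and at most $b\leq j$ if $m>a$. So $j$ is the largest dimension in either case. ∎

**Example 5.2.** In $\mathcal{RR}\Sigma_2^5$ the singular part consists of the collinear configurations and those congruent to their reversal. Every sample Fréchet mean satisfies
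$$d_Q(\nu_n,Q^0)\geq\frac4{3\pi}\cdot\frac1n\sum_{i=1}^nd_Q(W_i,Q^0).$$
Distances are at most $\pi/2$. So for an i.i.d. sample, Hoeffding's inequality shows that, with probability at least $1-e^{-8nt^2/\pi^2}$, all sample means have distance at least $\frac4{3\pi}\big(\mathbb E\,d_Q(W,Q^0)-t\big)$ from $Q^0$.

## 6 Manifold Stability for Local Means

Lemma 4.3 compares $F(\nu)$ with values of $F$ near the singular part, which a local mean does not control. On Kendall's shape spaces a second variation replaces this comparison. We use the full Procrustes distance from the singular part,
$$\sigma(q):=\sin d_Q(q,Q^0).$$

**Theorem 6.1.** *Let $3\leq m<k$. Every local mean $\nu$ of every $W$ on $\Sigma_m^k$ satisfies*
$$\sigma(\nu)\geq\frac{\mathbb E\,\sigma(W)}{\sqrt{2(k-m)+1}} .$$
*The constant is best possible for all $m$ and $k$.*

Here $2(k-m)+1$ is the codimension of $Q^0$. The situation changes when reflections are factored out.

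**Theorem 6.2.** *On $\mathcal R\Sigma_m^k$ with $k\geq m+2$, and on $\mathcal{RR}\Sigma_m^k$ with $k\geq4$, there is no $c>0$ such that $\sigma(\nu)\geq c\,\mathbb E\,\sigma(W)$ for all $W$ and all their local means $\nu$.*

By Theorem 5.1, the cases left out are those in which $Q^0$ has pure codimension one.

We prepare the proof of Theorem 6.1. On $\Sigma_m^k$, the number $\sigma(\pi(y))$ is the Frobenius distance of $y$ from the matrices of rank at most $m-2$. Hence
$$\sigma(\pi(y))=\min\{\|\Pi y\|:\Pi\text{ is an orthogonal projection of }\mathbb R^m\text{ of rank }2\}.\tag{6.1}$$
We may assume that $\mu\in\pi^{-1}(\nu)$ is diagonal with nonincreasing nonnegative entries. Let $\Pi_0$ be the projection onto $P_0=\operatorname{span}(e_{m-1},e_m)$ and put $\mu'=\Pi_0\mu$, so that $\|\mu'\|=\sigma(\nu)$. Further, set
$$Y=\ell_\mu(W),\qquad\theta=d(\mu,Y),\qquad w=\frac\theta{\sin\theta},\qquad C=Y\mu^T,\qquad\tau=\operatorname{tr}(\Pi_0C)=\langle Y,\mu'\rangle .$$
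Since the $SO(m)$-average of $Y$ vanishes, we have $\theta\leq\pi/2$ and $1\leq w\leq\pi/2$.

Optimal position means $\operatorname{tr}(RC)\leq\operatorname{tr}C$ for all $R\in SO(m)$. Hence $C$ is symmetric, and $\operatorname{tr}(\eta^T\eta C)\geq0$ for all skew symmetric $\eta$. In particular,
$$x^TCx+z^TCz\geq0\qquad\text{for orthonormal }x,z\in\mathbb R^m.\tag{6.2}$$

**Lemma 6.3.** *We have $\mathbb E[w\tau]\leq\sigma(\nu)^2$. For every $A\in T_\mu M$ and every bounded random skew symmetric matrix $\eta$,*
$$\mathbb E\Big[w\big(2\langle\eta Y,A\rangle-\operatorname{tr}(\eta^T\eta C)\big)\Big]\leq\|A\|^2 .$$

*Proof.* Since $\log_\mu Y=w(Y-\mu\cos\theta)$ has mean zero, $\mathbb E[w\tau]=\mathbb E[\theta\cot\theta]\,\|\mu'\|^2\leq\sigma(\nu)^2$.

For the second assertion let $\mu_t=\exp_\mu tA$. As $\langle\mu,\eta Y\rangle=\operatorname{tr}(\eta C)=0$, we have, with a uniform remainder,
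$$\langle\mu_t,e^{t\eta}Y\rangle=\langle\mu_t,Y\rangle+\frac{t^2}2\big(2\langle\eta Y,A\rangle-\operatorname{tr}(\eta^T\eta C)\big)+O(t^3).$$
The function $\arccos^2$ is smooth on $(-1,1]$, with derivative $-2w$ at $\cos\theta$. So for small $t$,
$$F(\nu)\leq\mathbb E\,d(\mu_t,e^{t\eta}Y)^2=\mathbb E\,d(\mu_t,Y)^2-t^2\,\mathbb E\Big[w\big(2\langle\eta Y,A\rangle-\operatorname{tr}(\eta^T\eta C)\big)\Big]+O(t^3).$$
By Lemma 3.2 (ii), the first term on the right is at most $F(\nu)+t^2\|A\|^2$. ∎

Let $\mathcal U$ be the space of matrices supported in the last two rows and the last $l=k-m+1$ columns. It has dimension $2l$ and contains $\mu'$. We write $\operatorname{pr}_{\mathcal U}$ for the orthogonal projection onto it. The next lemma supplies the infinitesimal rotations to be used in Lemma 6.3.

**Lemma 6.4.** *Let $\varepsilon>0$ and $T=\tau+\varepsilon$. There are bounded random skew symmetric matrices $\zeta_0,\dots,\zeta_{m-2}$ such that*

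*(i) $\operatorname{tr}(\eta^T\eta C)\leq\sum_is_i^2$ for all $\eta=\sum_is_i\zeta_i$,*

*(ii) $\langle\zeta_iY,\mu'\rangle=0$ for all $i$,*

*(iii) $\sigma(W)^2\leq T\sum_i\|\operatorname{pr}_{\mathcal U}(\zeta_iY)\|^2$.*

*Proof.* Choose an orthonormal basis $g_1,\dots,g_{m-2}$ of $P_0^\perp$ that diagonalizes the compression of $C$ to $P_0^\perp$. Thus
$$Cg_i=\alpha_ig_i+\beta_iu_i$$
with real $\alpha_i,\beta_i$ and unit vectors $u_i\in P_0$. Let $J$ be the rotation of $P_0$ by $\pi/2$, extended by zero. For $t=(t_0,\dots,t_{m-2})$ put
$$\eta(t)=t_0J-\sum_{i\geq1}t_i\big(Ju_i\,g_i^T-g_i\,(Ju_i)^T\big).$$
Using $g_i^TCg_{i'}=0$ for $i\neq i'$, we obtain
$$\operatorname{tr}\big(\eta(t)^T\eta(t)C\big)=\tau t_0^2-2t_0\sum_{i\geq1}\beta_it_i+\sum_{i\geq1}\big(\alpha_i+\tau-u_i^TCu_i\big)t_i^2 .$$
By (6.2) we have $-u_i^TCu_i\leq\alpha_i$. With $D_i=T+2\alpha_i$, therefore,
$$q(t):=Tt_0^2-2t_0\sum_{i\geq1}\beta_it_i+\sum_{i\geq1}D_it_i^2\ \geq\ \operatorname{tr}\big(\eta(t)^T\eta(t)C\big)+\varepsilon\|t\|^2\ \geq\ \varepsilon\|t\|^2.\tag{6.3}$$
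So all $D_i$ and $\Delta:=T-\sum_{i\geq1}\beta_i^2/D_i$ are positive. A $q$-orthonormal basis is given by
$$t^{(0)}=\Delta^{-1/2}\big(1,\beta_1/D_1,\dots,\beta_{m-2}/D_{m-2}\big)$$
together with the vectors $t^{(i)}$, $i\geq1$, whose only nonzero entry is $D_i^{-1/2}$ in position $i$. Put $\zeta_i=\eta(t^{(i)})$. Boundedness and (i) follow from (6.3).

(ii): Since $C$ is symmetric,
$$\langle\eta(t)Y,\mu'\rangle=\operatorname{tr}\big(\Pi_0\eta(t)C\big)=t_0\operatorname{tr}(JC)-\sum_{i\geq1}t_i\beta_i\langle u_i,Ju_i\rangle=0 .$$

(iii): For $y\in\mathbb R^m$ write $y'=\Pi_0y$ and $y_i=\langle g_i,y\rangle$, and let $\tilde y=y'-\sum_{i\geq1}\beta_iy_iu_i/D_i$. From $\Pi_0\eta(t)y=J\big(t_0y'-\sum_{i\geq1}t_iy_iu_i\big)$ we get
$$\Psi(y):=\sum_{i\geq0}\|\Pi_0\zeta_iy\|^2=\frac{\|\tilde y\|^2}\Delta+\sum_{i\geq1}\frac{y_i^2}{D_i}.$$

Let $P$ be a plane orthogonal to the first $m-2$ columns of $Y$, with projection $\Pi$, and let $f\in P$ be a unit vector. Because $\mu$ is diagonal, $Cg_i$ is a combination of these columns. Hence
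$$\alpha_if_i+\beta_i\langle u_i,f'\rangle=\langle f,Cg_i\rangle=0 .\tag{6.4}$$
Now
$$\langle f,y\rangle=\langle f',\tilde y\rangle+\sum_{i\geq1}y_i\Big(f_i+\frac{\beta_i\langle u_i,f'\rangle}{D_i}\Big).$$
By the Cauchy–Schwarz inequality, $\langle f,y\rangle^2$ is at most $\Psi(y)$ times
$$\begin{aligned}\Delta\|f'\|^2+\sum_{i\geq1}D_i\Big(f_i+\frac{\beta_i\langle u_i,f'\rangle}{D_i}\Big)^2&=\Delta\|f'\|^2+\sum_{i\geq1}\frac{\beta_i^2\langle u_i,f'\rangle^2}{D_i}+\sum_{i\geq1}(D_i-2\alpha_i)f_i^2\\&\leq T\|f'\|^2+T\sum_{i\geq1}f_i^2=T,\end{aligned}$$
where the first equality uses (6.4). Thus $\|\Pi y\|^2\leq T\,\Psi(y)$ for all $y$. Sum this over the last $l$ columns of $Y$. Since $\Pi$ annihilates the other columns, (6.1) gives (iii). ∎

We now sum the second variation over an orthonormal basis of directions, as in the trace method of Lawson and Simons (1973).

*Proof of Theorem 6.1.* Given $A\in T_\mu M$, apply Lemma 6.3 to $\eta=\sum_i\langle\zeta_iY,A\rangle\zeta_i$. By Lemma 6.4 (i),
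$$\mathbb E\Big[w\sum_i\langle\zeta_iY,A\rangle^2\Big]\leq\|A\|^2 .$$
Let $A$ run through an orthonormal basis of $\{A\in\mathcal U:\langle A,\mu'\rangle=0\}\subseteq T_\mu M$, and call the dimension of this space $\gamma$. By Lemma 6.4 (ii),
$$\mathbb E\Big[w\sum_i\|\operatorname{pr}_{\mathcal U}(\zeta_iY)\|^2\Big]\leq\gamma .$$
Lemma 6.4 (iii), the Cauchy–Schwarz inequality and Lemma 6.3 now give
$$\big(\mathbb E\,\sigma(W)\big)^2\leq\big(\mathbb E[w\,\sigma(W)]\big)^2\leq\gamma\,\mathbb E[wT]\leq\gamma\big(\sigma(\nu)^2+\varepsilon\pi/2\big).$$
Let $\varepsilon\downarrow0$. If $\sigma(\nu)=0$, we obtain $\mathbb E\,\sigma(W)=0$. Otherwise $\gamma=2l-1=2(k-m)+1$. This proves the inequality.

For sharpness, take a generic singular point $o$, so that $H_o^\perp=\mathbb C^l$. Let $X=(1,\beta Z)$, where $Z$ is uniform on the unit sphere of $\mathbb C^{l-1}$ and $\beta^2<2l-2$. Near $x_0=(1,0)\in\mathbb C^l$ we may use the circle action to write $x^\perp=(1+s,z)$ with $s$ real. Up to terms of third order in $(s,z)$,
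$$\mathbb E\big|1+s+\beta\langle Z,z\rangle_{\mathbb C}\big|=1+s+\frac{\beta^2\|z\|^2}{2(2l-2)},$$
and hence
$$\Phi(x)=-1+\|x^\top\|^2+s^2+\Big(1-\frac{\beta^2}{2l-2}\Big)\|z\|^2 .$$
By Lemma 4.5 (i) and (iii), there are local means with
$$\limsup_{\varepsilon\downarrow0}\frac{\sigma(\nu_\varepsilon)}{\mathbb E\,\sigma(W_\varepsilon)}\leq\frac1{\sqrt{1+\beta^2}} .\tag{6.5}$$
Let $\beta^2\uparrow2l-2$. ∎

*Proof of Theorem 6.2.* By the proof of Theorem 5.1, there is a generic singular point $o$ such that $I_o$ acts as $\{\pm1\}$ on $H_o^\perp$ and $\dim H_o^\perp\geq2$. Take orthonormal $x_0,x_1\in H_o^\perp$, and let $X=x_0\pm\beta x_1$ with equal probabilities. Near $x_0$ both values of $\langle X,x\rangle$ are positive, so $\Phi(x)=\|x-x_0\|^2-1$ there. Thus Lemma 4.5 gives (6.5) for every $\beta>0$. ∎

## 7 Negative Curvature

For bounded data, the inequalities of Sections 3 and 4 extend to any lower curvature bound. This covers every distribution when $M$ is compact.

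**Theorem 7.1.** *Let $M$ have sectional curvature at least $-\lambda^2$, $\lambda>0$. Let $\nu$ be a Fréchet mean with $d_Q(\nu,W)\leq R$ a.s., and put $\omega(\delta)=\delta\cosh\big(\lambda(R+2\delta)\big)$. Then for all $\mu\in\pi^{-1}(\nu)$, all $p\in M$ and all symmetry loci $S$,*
$$\mathbb E\,d\big(\ell_p(W),\ell_\mu(W)\big)\leq\frac2{c_N}\,\omega\big(d(p,\mu)\big),\qquad\kappa(S)\,\mathbb E\,d_Q(W,S)\leq\omega\big(d_Q(\nu,S)\big).$$

*Proof.* For $\rho>0$ let $A=\lambda\rho\coth(\lambda\rho)$ and $B=\sinh(\lambda\rho)/(\lambda\rho)$. In the hyperbolic plane of curvature $-\lambda^2$, half the squared distance from a point has Hessian at most $A$ within radius $\rho$, and the exponential map is $B$-Lipschitz on the ball of radius $\rho$. For minimal $v$, Toponogov's theorem therefore replaces (2.1) by
$$\begin{aligned}d(\exp_pu,\exp_pv)^2&\leq\|v\|^2-2\langle u,v\rangle+A\|u\|^2&&\text{if }\|u\|+\|v\|\leq\rho,\\ d(\exp_pu,\exp_pv)&\leq B\|u-v\|&&\text{if }\|u\|,\|v\|\leq\rho .\end{aligned}$$

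Use the first inequality in the proof of Lemma 3.2. The case $\delta=0$ is unchanged, with any $\rho>R$. For $\delta>0$, admissible vectors have length at most $R+\delta$, and the test vectors have length $\delta$. With $\rho=R+2\delta$, we thus obtain $\mathbb E\,d(p,Y)^2\leq F(\nu)+A\delta^2$ and then $\|\mathbb EV\|\leq A\delta$.

The only other uses of (2.1) are the last step of the inequality in Theorem 3.1, and (4.1). Each acquires the factor $B$. Finally, $AB=\cosh(\lambda\rho)$. ∎

**Remark 7.2.** The factor $\cosh(\lambda R)$ is needed. Divide the hyperbolic plane by a reflection, so that $Q$ is a half plane and $\kappa(Q^0)=1$. Let $\nu$ have distance $\delta$ from the boundary. Consider the geodesic through $\nu$ that is orthogonal to the shortest segment to the boundary, and give mass $1/2$ to each of its two points at distance $R$ from $\nu$. Their mean is $\nu$, and their distance $h$ from the boundary satisfies $\sinh(\lambda h)=\sinh(\lambda\delta)\cosh(\lambda R)$. So $h/\delta\to\cosh(\lambda R)$ as $\delta\downarrow0$.
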